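# Rigidity-Preserving Formation Tracking Can Require Feedback over Half the Network Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, to within three hops, how far the agents of an explicit planar formation must see in order to track two leaders without losing bearing rigidity under a limited sensing range. The formation has $n=12q$ agents, with $q$ large, and diameter about $2q$. We consider time-invariant feedback that is locally bounded and continuous almost everywhere. It must preserve rigidity from every start near a nominal shape at which the rigidity determinant is positive, however small, and not decreasing. Any internal controller states may start anywhere in an open box. With at most $q-2$ hops, no such feedback asymptotically stabilizes a rigid target near that shape, because it would obey a conservation law. With $q+2$ hops, a memoryless locally Lipschitz feedback preserves rigidity and converges from all these starts.

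## 1 Introduction

A robot team can recover its shape from inter-agent bearings only if its sensing framework is rigid [2]. When the sensing range is limited, the controller itself has to preserve rigidity. Since rigidity is a property of the whole network, it is natural to ask how much of the network each agent must know.

Spectral controllers estimate a global rigidity eigenvalue by consensus [3]. Subframework controllers replace it with eigenvalues of multi-hop neighborhoods [4], [5], and decentralized bearing rigidity maintenance is described in [5] as an open problem. Saharsh and Jagtap [1] propose a fully local solution, in which each follower applies a single control barrier function (CBF) constraint built from two reference neighbors. Their only structural assumption is that the initial framework and its leader subgraph are rigid. Two-neighbor certificates also appear in [6], [7], for graphs that have a suitable vertex ordering. All of these works analyze particular designs. To our knowledge, no lower bound is known on the number of hops needed by a general feedback that both tracks and preserves rigidity.

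Our main contribution is such a bound, with a matching controller, for a formation of three concentric rings with $n=12q$ agents and two adjacent leaders. For the feedback class and safety requirement of Definitions 1 and 2, the least number of hops $r^*$ that allows both safety and local asymptotic stability satisfies
$$
\frac n{12}-1\;\le\; r^*\;\le\;\frac n{12}+2 .
$$
This is half the network diameter, up to an additive constant. The lower bound (Theorem 1) holds even if all agents know their absolute positions and the entire target. Hence no choice of references, barrier function or state-dependent switching rule in this class can deliver the local guarantee sought in [1] for all rigid initial frameworks.

The lower bound uses starts with arbitrarily small rigidity margin, and it does not cover protocols that need a prescribed initialization. Corollary 1 gives a weaker statement for positive margins. The controller (Theorem 2) is specific to our formation, and its gains depend on $n$ and on the target.

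## 2 Problem Formulation

*Notations.* Vectors are bold, and $\boldsymbol a\times\boldsymbol b:=\det[\boldsymbol a\ \boldsymbol b]$. A *box* is a product of open intervals. An *arc of length $\ell$* is a set of $\ell$ consecutive elements of $\mathbb Z_m$.

### 2.1 System Description

We use the heterogeneous planar model of [1],
$$
\dot{\boldsymbol p}_i=\boldsymbol v_i,\qquad \dot{\boldsymbol v}_i=f_{v_i}(\boldsymbol v_i)+h_{v_i}(\boldsymbol v_i)\boldsymbol u_i, \tag{1}
$$
with $f_{v_i},h_{v_i}$ Lipschitz. As in the controller of [1], $h_{v_i}$ is invertible, so each follower can command its acceleration. The leaders share a known constant velocity. From here on, positions and velocities are expressed in the frame that moves with the leaders, and "at rest" refers to this frame.

### 2.2 Graph-based Communication Framework

We normalize the sensing range to $1$, so two agents are neighbors exactly when their distance is at most $1$. Let $\boldsymbol g_{ij}$ be the unit vector from $\boldsymbol p_i$ to $\boldsymbol p_j$. The follower block $\mathcal B_{ff}$ of the bearing Laplacian is the symmetric matrix defined by
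$$
\boldsymbol\zeta^\top\mathcal B_{ff}\boldsymbol\zeta=\sum_{\text{edges }ij}\big(\boldsymbol g_{ij}\times(\boldsymbol\zeta_j-\boldsymbol\zeta_i)\big)^2, \tag{2}
$$
where $\boldsymbol\zeta_l=\boldsymbol 0$ for each leader $l$. Following [1], a configuration is *rigid* if $\det\mathcal B_{ff}\ne0$.

### 2.3 Problem Formulation

**Definition 1 ($r$-hop controller).** Each agent $i$ may carry an internal state $\boldsymbol z_i$ of any finite dimension. In an *$r$-hop controller*, $\dot{\boldsymbol z}_i$ and, for a follower, $\boldsymbol u_i$ are time-invariant functions of the labels and states $(\boldsymbol p_j,\boldsymbol v_j,\boldsymbol z_j)$ of the agents within $r$ hops of $i$. These functions may differ between agents and may depend on all design data, including the target.

The controller is *memoryless* if it has no internal states. It is *regular* if the closed-loop vector field is locally bounded and continuous almost everywhere on its open domain. Solutions are understood in the sense of Filippov [8].

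Regularity allows piecewise continuous switching, and also barrier terms that diverge as rigidity is lost. If an agent uses a neighbor's current input, the states that determine that input count towards $r$.

**Definition 2 (Safety and settling).** A state is *admissible* if $\det\mathcal B_{ff}>0$ and $\frac{d}{dt}\det\mathcal B_{ff}\ge0$, with the derivative taken for the current edge set.

Let $\mathcal X$ be a set of states in which $\boldsymbol z$ ranges over a box $Z$. A controller is *safe on $\mathcal X$* if its domain contains the rigid states of $\mathcal X$, and every maximal solution from an admissible state of $\mathcal X$ exists and is rigid for all $t\ge0$.

Given a target $\boldsymbol p^d$, a solution *settles* if $(\boldsymbol p,\boldsymbol v)\to(\boldsymbol p^d,\boldsymbol 0)$ and $\boldsymbol z(t)\in Z$ for all large $t$.

Every rigid start at rest is admissible. We require nothing of starts that are already moving towards a loss of rigidity, since bounded inputs could not save all of them.

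**Problem 1.** Given $\mathcal X$ and a rigid target $\boldsymbol p^d$, find the least $r=r^*$ for which some regular $r$-hop controller is safe on $\mathcal X$ and makes a state $(\boldsymbol p^d,\boldsymbol 0,\boldsymbol z^d)\in\mathcal X$ locally asymptotically stable. The designer may choose the internal states and the box $Z$.

## 3 Subproblem Formulation

We now construct the instance. Let $m=4q$, $R=0.4m/\pi$, and $\boldsymbol\psi(t)=(\sin\frac{2\pi t}m,\cos\frac{2\pi t}m)$. *Cell* $k\in\mathbb Z_m$ consists of a support $s_k$, an anchor $a_k$ and an outer agent $o_k$. Their positions are written $\boldsymbol s_k,\boldsymbol a_k,\boldsymbol o_k$, with nominal values
$$
\bar{\boldsymbol s}_k=(R-0.5)\boldsymbol\psi(k+\tfrac12),\qquad
\bar{\boldsymbol a}_k=R\boldsymbol\psi(k),\qquad
\bar{\boldsymbol o}_k=(R+\eta_k)\boldsymbol\psi(k),
$$
where $\eta_k=0.8+0.1(-1)^{k-q}$. The leaders are $s_0$ and $s_1$, at their nominal positions.

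Let $\mathcal G$ be the graph with edges
$$
s_ks_{k+1},\quad a_ka_{k+1},\quad o_ko_{k+1},\quad s_ka_k,\quad s_ka_{k+1},\quad a_ko_k\qquad(k\in\mathbb Z_m).
$$
The supports and anchors form a triangulated *core*. Each outer agent is joined to the core by one *spoke* $a_ko_k$.

An edge changes the cell index by at most one, and every other agent is adjacent to the anchor of its own cell. The diameter of $\mathcal G$ therefore lies between $2q$ and $2q+2$.

We use coordinates in which loss of rigidity is a linear condition. Put $\boldsymbol b_k=\boldsymbol o_k-\boldsymbol a_k$ and
$$
\phi_k^+=(\boldsymbol o_{k+1}-\boldsymbol o_k)\times\boldsymbol b_k,\qquad
\phi_k^-=(\boldsymbol o_k-\boldsymbol o_{k-1})\times\boldsymbol b_k,
$$
$$
x_k=\log\frac{\phi_k^+}{\phi_k^-},\qquad \tau_k=\eta_k-\|\boldsymbol b_k\|,\qquad D=\sum_{k\in\mathbb Z_m}x_k. \tag{3}
$$
The *coordinates of cell $k$* are $x_k$, $\tau_k$, the components of $\boldsymbol o_k-\bar{\boldsymbol o}_k$ and, unless $s_k$ is a leader, the components of $\boldsymbol s_k-\bar{\boldsymbol s}_k$. The anchors are recovered from the coordinates by
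$$
\boldsymbol a_k=\boldsymbol o_k+(-1)^{k-q}(\eta_k-\tau_k)\frac{\boldsymbol d_k}{\|\boldsymbol d_k\|},\qquad
\boldsymbol d_k=(\boldsymbol o_{k+1}-\boldsymbol o_k)-\exp(x_k)(\boldsymbol o_k-\boldsymbol o_{k-1}). \tag{4}
$$
Let $\mathcal U_\delta$ be the set of configurations obtained through (4) from coordinates in $(-\delta,\delta)$. Define $\mathcal U_\delta^+$ in the same way, except that the single coordinate $\tau_q$ ranges over $(-\delta,0.3+\delta)$.

**Lemma 1 (Rigidity of the ring).** *There are absolute constants $q_0\ge3$ and $\delta_1\in(0,0.03)$ such that the following hold for $q\ge q_0$. The coordinates form a smooth chart on $\mathcal U^+_{\delta_1}$, and no two agents coincide there. Moreover:*

*(i) On $\mathcal U_{\delta_1}$ the sensing graph equals $\mathcal G$, and $\det\mathcal B_{ff}=\kappa D^2$ with $\kappa$ smooth and positive.*

*(ii) On $\mathcal U^+_{\delta_1}$ the sensing graph contains $\mathcal G$, and the configuration is rigid if $D\ne0$ or $\tau_q\ge0.15$.*

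*Proof.* As $q\to\infty$, any fixed number of consecutive nominal cells converges, up to a rigid motion, to part of the straight strip
$$
\boldsymbol s_k=(0.8k+0.4,\,-0.5),\qquad \boldsymbol a_k=(0.8k,\,0),\qquad \boldsymbol o_k=(0.8k,\,\eta_k).
$$
In the strip, all non-edges of $\mathcal G$ have length at least $\sqrt{1.13}$. Also $x_k=0$ and $\boldsymbol d_k=(0,-0.4(-1)^{k-q})\neq\boldsymbol 0$.

Increasing $\tau_q$ raises $a_q$ vertically. For all $\tau_q\in[0,0.3]$:

- The edges of $\mathcal G$ have length between $0.6$ and $0.9$.
- The core triangles are nondegenerate, and $\phi_k^\pm>0$.
- If $\tau_q\ge0.15$, then $a_qo_{q+1}$ has length at most $\sqrt{0.8^2+0.55^2}<0.98$ and is not parallel to $\boldsymbol b_{q+1}$.

These statements involve boundedly many cells, and the nondegeneracy conditions and comparisons with the range $1$ hold with uniform slack. They therefore persist for large $q$ and small $\delta_1$ independent of $q$. Agents at least three cells apart have nominal distance at least $2(R-0.5)\sin(2.5\pi/m)$, which tends to $2$, so they remain out of range.

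Since $\boldsymbol d_k\times\boldsymbol b_k=\phi_k^+-\exp(x_k)\phi_k^-$, the map (3) is a smooth left inverse of (4). The dimensions agree, so the coordinates form a chart.

For the graph $\mathcal G$, equation (2) gives $\mathcal B_{ff}=M^\top M$, where $M$ has one row per edge. List the core edges and core followers first. Then
$$
M=\begin{bmatrix}M_0&0\\ *&M_1\end{bmatrix},
$$
where $M_1$ is square of order $2m$. By the Cauchy–Binet formula,
$$
\det\mathcal B_{ff}=\det(M_0^\top M_0)\,(\det M_1)^2 .
$$
In the order $s_0,s_1,a_1,a_2,s_2,a_3,s_3,\dots,a_{m-1},s_{m-1},a_0$, each core follower has two earlier neighbors in non-parallel directions. Hence $M_0$ is injective.

To evaluate $\det M_1$, write $\boldsymbol\zeta_{o_k}=t_k\boldsymbol b_k+t_k'\boldsymbol b_k^\perp$. The row of spoke $k$ is a nonzero multiple of $t_k'$. Modulo the spoke rows, the row of $o_ko_{k+1}$ is a nonzero multiple of
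$$
\phi^-_{k+1}t_{k+1}-\phi_k^+t_k. \tag{5}
$$
This cyclic system has determinant
$$
\pm\Big(\prod_k\phi_k^+-\prod_k\phi_k^-\Big)=\pm(\exp D-1)\prod_k\phi_k^- .
$$
All the omitted factors are smooth and nonzero, and so is $(\exp D-1)/D$. This proves (i).

The same computation applies to $\mathcal G$ on $\mathcal U^+_{\delta_1}$, and extra edges can only shrink the kernel of (2). Thus $D\ne0$ implies rigidity. If $\tau_q\ge0.15$, a kernel vector vanishes on the core and has all $t'_k=0$. The edge $a_qo_{q+1}$ forces $t_{q+1}=0$, and (5) then gives $t_k=0$ for all $k$. This proves (ii). ∎

Determinant factorizations of this kind are classical in the theory of pure conditions [9]. The feature we exploit is that $D$ is a sum of local terms that can be varied independently.

**Remark 1.** The rigid configurations in $\mathcal U_{\delta_1}$ satisfy Assumption 1 of [1], but they admit no level assignment of the kind asserted in [1, Lemma 2]. Indeed, an outer agent of least level among the outer agents has at most one neighbor of lower level, namely its anchor. The proof of that lemma uses only vertex additions, whereas Henneberg constructions may also require edge splitting.

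**Subproblem 1.** Fix $q\ge q_0$, numbers $0<\delta'\le\delta\le\delta_1/8$, and any rigid target $\boldsymbol p^d\in\mathcal U_\delta$. Let $\mathcal X$ consist of the states with $\boldsymbol p\in\mathcal U_\delta$, all coordinate velocities in $(-\delta',\delta')$, and $\boldsymbol z\in Z$. Solve Problem 1 for these data.

We keep these data for the rest of the paper and write $D^d=D(\boldsymbol p^d)\ne0$. Let $\Gamma$ bound $|\dot\kappa/(2\kappa)|$ on $\mathcal X$. By Lemma 1(i), a rigid state of $\mathcal X$ satisfies
$$
\dot D/D\ge\Gamma\ \Longrightarrow\ \text{admissible}\ \Longrightarrow\ \dot D/D\ge-\Gamma. \tag{6}
$$

## 4 Information Radius of Rigidity Maintenance and Formation Tracking

We first prove a lemma on sums of local functions. We then apply it to $\ddot D$ to obtain the lower bound, and finally design the matching controller.

### 4.1 Local Sums that Vanish on a Subspace

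Let $B\subset\mathbb R^d$ be a bounded box centered at the origin, let the $Y_k$ be boxes, and put $\Omega=\prod_{k\in\mathbb Z_m}(B\times Y_k)$. For $\boldsymbol\omega=(\boldsymbol\xi_k,\boldsymbol y_k)_k$, define
$$
S(\boldsymbol\omega)=\sum_k\boldsymbol\xi_k,\qquad \Sigma=\Omega\cap\ker S .
$$
A function on $\Omega$ is *$\ell$-local* if it has the form $\sum_IF_I$, where $I$ runs over the arcs of length $\ell$ and $F_I$ is a locally bounded measurable function of the variables of the cells in $I$.

The following lemma is related to the classical equations of Cauchy and Pexider [10], but allows the summands to overlap.

**Lemma 2.** *Let $2\ell<m$. If $F$ is $\ell$-local and vanishes almost everywhere on $\Sigma$, with respect to Lebesgue measure on $\ker S$, then $F=\boldsymbol c^\top S$ almost everywhere on $\Omega$ for some $\boldsymbol c\in\mathbb R^d$.*

*Proof.* In Steps 1 and 2, assume that all summands are smooth.

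*Step 1: an $\ell$-local function $G$ that vanishes on a neighborhood of $\Sigma$ vanishes on $\Omega$.* We use induction on $\ell$. All derivatives of $G$ vanish on $\Sigma$. Any values on an arc $I$ of length $\ell$ extend to a point of $\Sigma$, by setting
$$
\boldsymbol\xi_k=-\frac1{m-\ell}\sum_{j\in I}\boldsymbol\xi_j\in B\qquad(k\notin I).
$$
Hence a derivative of $G$ that depends only on the cells of $I$ vanishes identically.

If $\ell=1$, this applies to every first partial derivative, so $G=0$. If $\ell\ge2$, then $I$ is the only arc of length $\ell$ that contains both of its end cells. A mixed second derivative of $G$, in one variable from each end cell, therefore equals that of $G_I$, and so it vanishes identically. It follows that $G_I$ is a sum of two smooth functions, each independent of one end cell. Thus $G$ is $(\ell-1)$-local, and the induction hypothesis applies.

*Step 2: the smooth case.* Let $\boldsymbol h\in\ker S$ be supported on two adjacent cells $k,k+1$. The directional derivative $\partial_{\boldsymbol h}F$ is $\ell$-local and vanishes on $\Sigma$.

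The arcs that meet $\{k,k+1\}$ cover only $2\ell<m$ cells. Choose a cell $j$ outside all of them. Then $\partial_{\boldsymbol h}F$ is independent of $\boldsymbol\xi_j$. If $\boldsymbol\xi_j-S(\boldsymbol\omega)\in B$, replacing $\boldsymbol\xi_j$ by this value moves $\boldsymbol\omega$ into $\Sigma$. Hence $\partial_{\boldsymbol h}F$ vanishes on a neighborhood of $\Sigma$, and by Step 1 it vanishes on $\Omega$.

Such vectors $\boldsymbol h$ span $\ker S$, and $\Omega$ is convex. Therefore $F=\Psi\circ S$ for a smooth function $\Psi$ on $mB$. With $j,k$ as above, the Hessian of $\Psi$ equals $\partial_{\boldsymbol\xi_j}\partial_{\boldsymbol\xi_k}F=0$. Since $\Psi(\boldsymbol 0)=0$, the function $\Psi$ is linear.

*Step 3: the general case.* Let $\Omega'$ be a product of the same form with compact closure in $\Omega$. Let $\varphi$ be a smooth, compactly supported probability density on $\ker S$. For small $\epsilon$, define on $\Omega'$
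$$
F^\epsilon(\boldsymbol\omega)=\int_{\ker S}F(\boldsymbol\omega+\epsilon\boldsymbol h)\,\varphi(\boldsymbol h)\,d\boldsymbol h .
$$
This function vanishes on $\Sigma\cap\Omega'$. The projection of $\ker S$ to the variables of any arc is onto, so the averaging replaces each $F_I$ by an ordinary mollification in its own variables.

Thus $F^\epsilon$ has smooth summands and tends to $F$ in $L^1(\Omega')$. By Step 2, it lies in the finite-dimensional space $\{\boldsymbol c^\top S\}$, and hence so does $F$. Exhausting $\Omega$ by nested sets $\Omega'$ completes the proof. ∎

### 4.2 Conservation Law and Lower Bound

**Theorem 1.** *In Subproblem 1, let $1\le r\le q-2$, and let a regular $r$-hop controller be safe on $\mathcal X$. Then there are constants $c_0,c_1$ such that every solution satisfies*
$$
\ddot D=c_0D+c_1\dot D \tag{7}
$$
*while it is in $\mathcal X$. If some solution settles, then $c_0=0$, so $\dot D-c_1D$ is conserved in $\mathcal X$. Consequently:*

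*(a) No solution that starts at rest with $D(0)\ne D^d$ and remains in $\mathcal X$ settles. In particular, no state $(\boldsymbol p^d,\boldsymbol 0,\boldsymbol z^d)\in\mathcal X$ is locally asymptotically stable.*

*(b) If the closed loop is locally Lipschitz on its whole domain, the initial states whose solutions settle form a set of measure zero. This includes solutions that leave $\mathcal X$ or change the sensing graph.*

*Proof.* Put $\boldsymbol\xi_k=(x_k,\dot x_k)$. Let $\boldsymbol y_k$ collect the other coordinates of cell $k$, their velocities, and the internal states of that cell. Then $\mathcal X$ has the form $\Omega$ of Section 4.1, with $S=(D,\dot D)$.

*Step 1: locality.* On $\mathcal X$ the sensing graph is $\mathcal G$. By (4), everything seen by an agent of cell $k$ is determined by the variables of cells $k-r-1,\dots,k+r+1$. This arc has length $\ell=2r+3$, and $2\ell\le4q-2<m$.

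Any values on this arc occur at a rigid state, because $D$ can be changed through a cell outside the arc. The agent's law is therefore defined, locally bounded and almost everywhere continuous as a function of the arc's variables. In particular, the closed-loop field extends to all of $\mathcal X$ and is locally bounded even where $D=0$.

Along the closed loop, $\ddot D$ is given by
$$
F=\sum_{i}\nabla_{\boldsymbol p_i}D\cdot\dot{\boldsymbol v}_i+\sum_k\boldsymbol v^\top(\nabla^2x_k)\,\boldsymbol v. \tag{8}
$$
For $i$ in cell $k$, the gradient $\nabla_{\boldsymbol p_i}D$ depends only on cells $k-2,\dots,k+2$. The $k$th term of the second sum depends only on cells $k-1,k,k+1$. Thus $F$ is $\ell$-local.

Since $\ker S$ projects onto the variables of every arc, $F$ is continuous, as a function on $\mathcal X$, at almost every point of $\Sigma$.

*Step 2: safety forces $F=0$ on $\Sigma$.* Suppose that $F$ is continuous and negative at $\boldsymbol\omega\in\Sigma$. On some ball around $\boldsymbol\omega$, the field is bounded and $F\le-\nu<0$. Hence there is $T>0$ such that solutions starting close to $\boldsymbol\omega$ exist and stay in the ball for time $T$. They satisfy $\ddot D\le-\nu$, because this inequality is linear in the vector field, with continuous coefficients, and so passes to Filippov solutions.

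Add $(\epsilon,\Gamma\epsilon)$ to one component $\boldsymbol\xi_k$ of $\boldsymbol\omega$. By (6), the resulting state is admissible. For small $\epsilon>0$, its solutions satisfy
$$
D(0)=\epsilon>0,\qquad D(T)\le\epsilon(1+\Gamma T)-\nu T^2/2<0 .
$$
They lose rigidity, which contradicts safety. If $F(\boldsymbol\omega)>0$, adding $-(\epsilon,\Gamma\epsilon)$ gives the same contradiction. Thus $F=0$ almost everywhere on $\Sigma$.

*Step 3: consequences.* Lemma 2 gives $F=c_0D+c_1\dot D$ almost everywhere. This identity also passes to Filippov solutions, which proves (7).

A settling solution eventually remains in $\mathcal X$, with $\dot D\to0$ and $\ddot D\to c_0D^d$. Since $D^d\ne0$, this forces $c_0=0$.

For (a), a settling solution would satisfy $\ddot D=c_1\dot D$ and $\dot D(0)=0$. Then $D$ would be constant, contradicting $D\to D^d$. Starts at rest with $D(0)\neq D^d$ exist arbitrarily close to the target state, so that state is not asymptotically stable.

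For (b), a settling solution lies in the null set $H=\mathcal X\cap\{\dot D=c_1(D-D^d)\}$ at all large integer times. Each backward flow map is locally Lipschitz and sends $H$ to a null set. The initial states in question lie in a countable union of these images. ∎

For bounded gains, the obstruction persists approximately when the initial states are promised a small rigidity margin.

**Corollary 1.** *In Subproblem 1, let $1\le r\le q-2$. For all $C,T,\nu>0$ there is $\epsilon>0$ with the following property. Suppose a memoryless $r$-hop controller commands accelerations that are bounded by $C$ and $C$-Lipschitz on $\mathcal X$, and that vanish at $(\boldsymbol p^d,\boldsymbol 0)$. Suppose it preserves rigidity from the admissible states of $\mathcal X$ with $\det\mathcal B_{ff}\ge\epsilon$. Then every solution that starts at rest in $\mathcal X$ satisfies $|D(t)-D(0)|\le\nu$ for $t\le T$, as long as it remains in $\mathcal X$.*

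*Proof.* Otherwise there is a sequence of counterexamples with $\epsilon_j\to0$. Let $F_j$ be the corresponding functions (8). By the Arzelà–Ascoli theorem, applied to their summands, a subsequence converges uniformly on $\mathcal X$ to a continuous $\ell$-local function $F$.

Suppose $F$ is nonzero at a point of $\Sigma$. Step 2 above then produces one fixed admissible state that loses rigidity for all large $j$. This is impossible once $\epsilon_j$ is smaller than the determinant at that state.

Hence $F=c_0D+c_1\dot D$ by Lemma 2, and evaluation at the target gives $c_0=0$. Thus $\ddot D=c_1\dot D+o(1)$ uniformly as $j\to\infty$. Since $\dot D(0)=0$, Grönwall's inequality gives $D(t)-D(0)\to0$ uniformly for $t\le T$, a contradiction. ∎

### 4.3 Controller Design

With $q+2$ hops, two opposite anchors can each see half of the ring. Each applies the same odd, nondecreasing function to its own half of $D$. The sum of their outputs then never has the sign opposite to $D$, although neither anchor can evaluate $D$. If the sign of $D$ has to change, the anchor $a_q$, which both of them see, first creates the extra edge of Lemma 1(ii).

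Assume $\Delta:=D^d>0$. If $D^d<0$, replace every $x_k$ by $-x_k$ in this subsection. Define
$$
e_k=x_k-x_k^d,\qquad
\alpha=\frac\Delta2+\sum_{-q<k\le q}e_k,\qquad
\beta=\frac\Delta2+\sum_{q<k\le3q}e_k,\qquad
\hat D=\Delta+me_q .
$$
Then $\alpha+\beta=D$, and $\hat D$ is the estimate of $D$ used by $a_q$.

Let $\sigma(s)$ be $4s$ clipped to $[-\Delta/2,\Delta/2]$. Choose Lipschitz functions $\theta(\hat D)$ and $\chi(\tau_q)$, with values in $[0,1]$, such that
$$
\theta=\begin{cases}1,&\hat D\le\Delta/4,\\0,&\hat D\ge\Delta/2,\end{cases}
\qquad\qquad
\chi=\begin{cases}1,&\tau_q\le0.15,\\0,&\tau_q\ge0.25 .\end{cases}
$$

Index the cells by $-2q<k\le2q$. A follower $j\in\{o_k,s_k\}$ has reference $\pi(j)=s_0$ if $|k|\le q$, $\pi(j)=s_q$ if $k>q$, and $\pi(j)=s_{-q}$ if $k<-q$. With $\boldsymbol\rho_j=\boldsymbol p_j-\boldsymbol p_j^d$, it applies
$$
\ddot{\boldsymbol\rho}_j+2\dot{\boldsymbol\rho}_j+\boldsymbol\rho_j=\boldsymbol\rho_{\pi(j)}. \tag{9}
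$$
The anchors choose their accelerations, by differentiating (4) twice, so that
$$
\ddot\tau_k+2\dot\tau_k+\tau_k=\begin{cases}\tau_k^d,&k\ne q,\\(1-\theta)\tau_q^d+0.3\,\theta,&k=q,\end{cases} \tag{10}
$$
$$
\dot{\tilde{\boldsymbol e}}=\gamma\,(-\tilde{\boldsymbol e}-KL\tilde{\boldsymbol e}+\chi\boldsymbol w),\qquad \tilde{\boldsymbol e}:=\boldsymbol e+\dot{\boldsymbol e}/\gamma. \tag{11}
$$
Here $L$ is the Laplacian of the $m$-cycle, and
$$
w_0=\sigma(\alpha)-\Delta/2,\qquad w_{2q}=\sigma(\beta)-\Delta/2,\qquad w_k=0\ \text{ otherwise}.
$$
Take $K=40m/\mu$, where $\mu$ is the least positive eigenvalue of $L$. Take $\gamma>\max\{1,\Gamma\}$ so large that
$$
(4+6s)\,\delta\exp(-s)\le\frac{\Delta}{20m}\qquad\text{for all }s\ge\gamma/2. \tag{12}
$$

**Theorem 2.** *In Subproblem 1, equations (9)–(11) define a memoryless, locally Lipschitz $(q+2)$-hop controller that uses no absolute positions. It is safe on $\mathcal X$, every solution from an admissible state of $\mathcal X$ settles, and $(\boldsymbol p^d,\boldsymbol 0)$ is locally exponentially stable.*

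*Proof.* We repeatedly use the scalar cascade $\dot y=g(\tilde y-y)$, $\dot{\tilde y}=g(W-\tilde y)$, with $g>0$. Variation of constants gives three facts.

- **(F1)** If $y,\tilde y$ start in a closed interval, they stay in it as long as $W$ does.
- **(F2)** If $y,\tilde y>c$ initially, and $W\ge c$ whenever $y>c$, then $y,\tilde y>c$ persist. The same holds with all inequalities reversed.
- **(F3)** For bounded $W$, we have $\liminf W\le\liminf y\le\limsup y\le\limsup W$.

*Step 1: information.* An anchor reaches every agent at cell distance at most $q+1$ within $q+2$ hops. This range gives $a_0$ the values $\alpha$ and $\tau_q$, and gives $a_{2q}$ the values $\beta$ and $\tau_q$. It also lets every $a_k$ compute $\tilde e_{k-1},\tilde e_k,\tilde e_{k+1}$ and the accelerations (9) of $o_{k-1},o_k,o_{k+1}$. Every other follower is within $q+2$ hops of its reference.

Only position differences and velocities enter these formulas. They are locally Lipschitz over $\mathcal U^+_{\delta_1}$, where all edges of $\mathcal G$ are present.

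*Step 2: bounds and agreement.* Reference chains have length at most two and end at a leader. By (F1), the components of $\boldsymbol\rho_j$ stay in $[-3\delta,3\delta]$. Likewise, $\tau_k$ and $\tau_k+\dot\tau_k$ stay in $[-2\delta,2\delta]$ for $k\ne q$, and in $[-2\delta,0.3]$ for $k=q$.

In (11), we have $\|\tilde{\boldsymbol e}(0)\|_\infty\le3\delta$, and $\exp(-sL)$ is a stochastic matrix for $s\ge0$. The free response therefore has sup norm at most $3\delta\exp(-\gamma t)$.

The mean of the forced response is at most $2\Delta/m<2\delta$ in absolute value. Since $\|\boldsymbol w\|\le2\Delta$, its mean-zero part has norm at most $2\Delta/(K\mu)=\Delta/(20m)$. Hence $\|\tilde{\boldsymbol e}\|_\infty,\|\boldsymbol e\|_\infty\le6\delta$, and $|x_k|\le7\delta$.

The configuration thus stays in a compact subset of $\mathcal U^+_{\delta_1}$, with bounded velocity, and the solution exists for all time.

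Let $\boldsymbol e^\circ$ denote the mean-zero part of $\boldsymbol e$, and similarly for $\tilde{\boldsymbol e}$. The same estimates give $\|\tilde{\boldsymbol e}^\circ(t)\|_\infty\le6\delta\exp(-\gamma t)+\Delta/(20m)$. Integrating $\dot{\boldsymbol e}=\gamma(\tilde{\boldsymbol e}-\boldsymbol e)$ yields
$$
\|\boldsymbol e^\circ(t)\|_\infty\le(4+6\gamma t)\,\delta\exp(-\gamma t)+\frac\Delta{20m}.
$$
Both $|\alpha-\beta|$ and $|\hat D-D|$ are at most $m\|\boldsymbol e^\circ\|_\infty$. By (12),
$$
|\alpha-\beta|\le\Delta/10,\qquad|\hat D-D|\le\Delta/10\qquad\text{for }t\ge1/2. \tag{13}
$$
For $t\le1/2$, we have $\tau_q(t)\le\delta+0.3(1-\exp(-t))<0.15$.

*Step 3: safety.* Put $\tilde D=D+\dot D/\gamma$. Summing the components of (11) gives
$$
\dot{\tilde D}=\gamma(W-\tilde D),\qquad W=\chi\big(\sigma(\alpha)+\sigma(\beta)\big)+(1-\chi)\Delta .
$$
By (6) and $\gamma>\Gamma$, the numbers $D(0)$ and $\tilde D(0)$ have the same strict sign. Since $\sigma$ is odd and nondecreasing, $D\cdot(\sigma(\alpha)+\sigma(\beta))\ge0$.

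If $D(0)>0$, then $W\ge0$ whenever $D>0$. By (F2), $D$ and $\tilde D$ stay positive, so the configuration stays rigid.

Now let $D(0)<0$, and let $t_1>1/2$ be the first time at which $\tau_q=0.15$. Until then $\chi=1$, so (F2) gives $D<0$, including at $t_1$. The time $t_1$ is finite. Otherwise (13) would give $\theta=1$ for all $t\ge1/2$, and hence $\tau_q\to0.3$.

Let $t_2>t_1$ be the first time at which $D=\Delta/10$. Between $t_1$ and $t_2$, (13) gives $\hat D\le\Delta/5$, so $\theta=1$. Since $\dot\tau_q(t_1)\ge0$, (F1) keeps $\tau_q\ge0.15$ throughout this interval. By Lemma 1(ii), the configuration is rigid there even when $D=0$.

The time $t_2$ is also finite. Otherwise $\tau_q\to0.3$, so eventually $W=\Delta$, and $D\to\Delta$. At $t_2$ we have $\dot D\ge0$, so $\tilde D\ge D>0$. By (F2), both remain positive afterwards.

*Step 4: convergence.* In both cases there is a time $t_3\ge1/2$ from which on $D,\tilde D>0$. By (13),
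$$
\alpha,\beta\ge D/2-\Delta/20>-\Delta/8,
$$
so neither $\sigma(\alpha)$ nor $\sigma(\beta)$ is clipped from below. Therefore
$$
\sigma(\alpha)+\sigma(\beta)=\min\Big\{4D,\ \frac\Delta2+4\min\{\alpha,\beta\},\ \Delta\Big\}\ge\min\{2D,\Delta\}.
$$
It follows that $\min\{2D,\Delta\}\le W\le\Delta$.

Apply (F2) with $0<c<\min\{D(t_3),\tilde D(t_3),\Delta\}$. This gives $D_*:=\liminf D>0$. By (F3),
$$
\min\{2D_*,\Delta\}\le D_*\le\limsup D\le\Delta,
$$
and hence $D\to\Delta$.

By (13), eventually $\alpha,\beta\ge\Delta/8$ and $\hat D\ge\Delta/2$. Then $\boldsymbol w=\boldsymbol 0$ and $\theta=0$, so (9)–(11) reduce to an exponentially stable linear system in the errors. Thus the solution settles. The same linear system holds in a neighborhood of the target state, which proves local exponential stability. ∎

## 5 Results & Discussions

Theorems 1 and 2 solve Subproblem 1 to within three hops. For every rigid target in $\mathcal U_\delta$,
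$$
q-1\le r^*\le q+2,\qquad n=12q,\qquad 2q\le\operatorname{diam}\mathcal G\le2q+2 .
$$
Three variations show where this cost comes from.

*Case (i): preserving links only.* Let every follower apply (9), with references along a spanning forest of $\mathcal G$ rooted at the leaders. By (F1), for small $\delta$ this one-hop law preserves every edge, and it converges to the target. Connectivity and generic rigidity can therefore be maintained locally on the same instance. The lower bound comes from the requirement $\det\mathcal B_{ff}\ne0$.

*Case (ii): known sign of $D$.* Suppose safety is required only when $D(0)$ has the sign of $D^d$. Set $\chi=\theta=0$ and use nearby supports as references. Then $W=\Delta$, and a bounded number of hops suffices. Theorem 1 uses starts of both signs, all of which satisfy Assumption 1 of [1].

*Case (iii): velocity inputs.* For single integrators, take $\xi_k=x_k$ and regard every rigid start as admissible. The proof of Theorem 1, with $d=1$ in Lemma 2, gives $\dot D=c_0D$. If any solution converges to the target, then $D$ itself is conserved.

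*Comparison with existing works.* The radii in [4], [5] measure how large a neighborhood must be to certify rigidity. They do not bound what other feedback laws need, and indeed no agent in Theorem 2 can evaluate $D$. The certificates in [1], [6], [7] require two earlier neighbors per follower, which Remark 1 rules out here.

Theorem 1 covers regular consensus estimators of the type used in [3] if they must be safe for an open box of initial estimates. It does not exclude a scheme that initializes its estimator in a prescribed way before moving. Distributed CBF methods enforce separable coupled inequalities using local auxiliary variables [11]. This is consistent with Case (ii), since our obstruction arises from protecting both sides of one hypersurface.

The closest impossibility results known to us are due to Belabbas [12], who relates information flow to obstructions to stabilizing a directed four-agent formation. In our instance, stabilization alone takes one hop by Case (i). Adding rigidity maintenance raises the required radius to a fixed fraction of $n$.

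## 6 Conclusion

We constructed a range-limited formation with two adjacent leaders for which regular feedback that is safe in the sense of Definition 2 needs half the network diameter, up to an additive constant, to track a target. Below this radius, safety and convergence together force a conserved quantity that rules out asymptotic stability. Just above it, an explicit memoryless controller succeeds. It remains open whether other formations need a larger fraction of their diameter, and how the radius, the initial margin and the settling time trade off quantitatively.
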